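# A Trichotomy for the Heights of Derivations in Until-free LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the infinitary sequent calculi $\mathrm{LT}_\omega$ and $\mathrm{SLT}_\omega$ for until-free propositional linear-time temporal logic, a sequent $\alpha\Rightarrow \mathrm G\beta$ is inferred from the premises $\alpha\Rightarrow \mathrm X^n\beta$. The growth of the least derivation height of these premises is determined, for derivations with arbitrary cuts and atomic initial sequents. Over those $n$ for which this height is finite, it is bounded, or $\Theta(\sqrt{\log\log n})$, or $\Theta(\log\log n)$. All three cases occur, and the case can be computed from $\alpha$ and $\beta$. The same holds for cut-free $\mathrm{SLT}_\omega$. A sharp analogue of Kreisel's conjecture for these calculi follows.

## 1 Introduction

Until-free linear-time temporal logic (LTL) has sequent calculi in which rules with infinitely many premises take the place of induction. Kawai [6] introduced the calculus $\mathrm{LT}_\omega$ and proved cut elimination and completeness. Kamide and Negri [4] gave a single-succedent version $\mathrm{SLT}_\omega$, based on von Plato's rule of excluded middle [12], and related it to natural deduction. They treated an intuitionistic variant in [5]. The characteristic rule of these calculi has the instance

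$$\frac{\{\ \alpha\Rightarrow \mathrm X^n\beta\ \}_{n\in\omega}}{\alpha\Rightarrow \mathrm G\beta}\ (\mathrm{Gright}).$$

In [4], the height of a derivation is defined by counting the nodes on a maximal branch. For the inference above, this gives a natural number only if the heights of the premises are bounded. We ask what happens otherwise: *how fast can the least height of the $n$-th premise grow?*

Related questions have been studied for finitary systems. Kreisel's conjecture says that arithmetic proves $\forall x\,A(x)$ whenever it proves all instances $A(n)$ in a bounded number of steps. Parikh [13] and Hrubeš [3] proved it for particular axiomatizations. Bounds on the depth and size of a proof in terms of its number of steps were given in [8, 9]. For infinitary systems, derivations of finite height appear in the construction of satisfaction classes [7], and transfinite bounds on heights have been studied, for example, in action logic [10]. Non-standard time has long been used to analyse temporal proof systems [1]. We know of no earlier classification of the growth of finite heights in an infinitary calculus with cut.

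We show that exactly three rates occur, if $n$ ranges over the premises that have a derivation of finite height. The following sequents are examples.

| Sequent | Least height |
|---|---|
| $\mathrm Gp\Rightarrow \mathrm X^np$ | $O(1)$ |
| $p\land \mathrm G(p\to \mathrm Xp)\Rightarrow \mathrm X^n\big(p\lor(\mathrm Fq\to \mathrm{XF}q)\big)$ | $\Theta(\sqrt{\log\log n})$ |
| $p\land \mathrm G(p\to \mathrm Xp)\Rightarrow \mathrm X^np$ | $\Theta(\log\log n)$ |

The second sequent is a weakening of the third by an unprovable disjunct in a fresh variable. Nevertheless, its derivations are quadratically lower. The reason is that $\mathrm Fq\to \mathrm{XF}q$ fails at no more than one moment. With such a moment as a reference point, the index of a premise of an infinitary rule can encode the outcome of many cuts at once.

In general, the rate is determined by the countermodels over non-standard time. The middle rate occurs when such countermodels exist and each of them fulfils some eventuality for the last time at a non-standard moment. The lower bounds allow arbitrary cut formulas, and they assume no uniformity among the derivations of the premises of an infinitary rule.

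Several tools are borrowed. Truncation of cut formulas goes back to [13, 7], types are the usual ones for LTL [16], and Lemma 4.3 is a normal form in the style of Läuchli and Leonard [11]. Binary search by cuts, and lower bounds obtained by following a branch as an adversary, are familiar from the game of Pudlák and Buss [14].

## 2 Sequent calculi and heights

Formulas are built from propositional variables by $\to,\neg,\land,\lor,\mathrm G,\mathrm F$ and $\mathrm X$. We view a formula as a tree in which each node carries a prefix $\mathrm X^i$ together with a variable or a connective other than $\mathrm X$. The *depth* of a formula is the height of this tree, so $\mathrm X^ip$ has depth $0$. Both sides of a sequent are finite sets. Logarithms are to base 2.

**Definition 2.1 ($\mathrm{LT}_\omega$ and $\mathrm{SLT}_\omega$, after [4]).** The calculus $\mathrm{LT}_\omega$ has the initial sequents $\mathrm X^ip\Rightarrow \mathrm X^ip$, cut, and weakening. It has the usual context-sharing classical rules for the Boolean connectives, with the principal and active formulas prefixed by $\mathrm X^i$. The single premise of ($\land$left) or ($\lor$right) contains both components. The temporal rules are

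$$\frac{\mathrm X^{i+j}\gamma,\Gamma\Rightarrow\Delta}{\mathrm X^i\mathrm G\gamma,\Gamma\Rightarrow\Delta}\,(\mathrm{Gleft})\qquad \frac{\{\Gamma\Rightarrow\Delta,\mathrm X^{i+j}\gamma\}_{j\in\omega}}{\Gamma\Rightarrow\Delta,\mathrm X^i\mathrm G\gamma}\,(\mathrm{Gright})$$

$$\frac{\{\mathrm X^{i+j}\gamma,\Gamma\Rightarrow\Delta\}_{j\in\omega}}{\mathrm X^i\mathrm F\gamma,\Gamma\Rightarrow\Delta}\,(\mathrm{Fleft})\qquad \frac{\Gamma\Rightarrow\Delta,\mathrm X^{i+j}\gamma}{\Gamma\Rightarrow\Delta,\mathrm X^i\mathrm F\gamma}\,(\mathrm{Fright}).$$

The calculus $\mathrm{SLT}_\omega$ has at most one formula in each succedent. It has the initial sequents $\mathrm X^ip,\Gamma\Rightarrow \mathrm X^ip$, cut, right weakening, the LJ-style versions of the logical rules, and

$$\frac{\mathrm X^i\neg\gamma,\Gamma\Rightarrow\Delta\qquad \mathrm X^i\gamma,\Gamma\Rightarrow\Delta}{\Gamma\Rightarrow\Delta}\ (\text{ex-middle}).$$

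An initial sequent has *height* $0$. The height of any other derivation is the least ordinal above the heights of its immediate subderivations.

It is convenient to work in a cumulative variant.

**Definition 2.2 ($\mathrm{LT}^*_\omega$).** The initial sequents of $\mathrm{LT}^*_\omega$ are $\mathrm X^ip,\Gamma\Rightarrow\Delta,\mathrm X^ip$. Its rules are context-sharing cut and the logical rules of $\mathrm{LT}_\omega$, with the principal formula retained in the premises. We write $\vdash_kS$ if $S$ has a derivation of height at most $k\in\omega$ in $\mathrm{LT}^*_\omega$.

Weakening is height-preserving admissible in $\mathrm{LT}^*_\omega$, and so is prefixing every formula of a sequent by $\mathrm X^i$. An identity $\gamma\Rightarrow\gamma$ has height at most twice the depth of $\gamma$. These facts follow by immediate inductions and will be used without mention.

**Lemma 2.3.** *If $\vdash_kS$, then $S$ has a derivation of height at most $k$ whose cut formulas have depth at most $k$.*

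**Proof.** Call two formulas $k$-similar if their trees agree on levels $0,\dots,k$. We prove the conclusion for every $S'$ that contains a $k$-similar copy of each formula of $S$ on the same side, by induction on $k$.

If $S$ is initial, so is $S'$. A logical inference can be applied to the copy of its principal formula, and the resulting active formulas are $(k-1)$-similar to the original ones. In a cut, replace the cut formula by a $(k-1)$-similar formula of depth at most $k$. ∎

From now on, fix $\alpha$ and $\beta$, and let $S_n$ be $\alpha\Rightarrow \mathrm X^n\beta$. Let $h(n)$ be the least $k$ with $\vdash_kS_n$, and put $h(n)=\infty$ if there is none. All implied constants, including those behind the word "bounded", depend only on $\alpha$ and $\beta$.

**Proposition 2.4.** *If $S_n$ has a derivation of finite height $k$ in one of $\mathrm{LT}^*_\omega$, $\mathrm{LT}_\omega$, $\mathrm{SLT}_\omega$ and cut-free $\mathrm{SLT}_\omega$, then it has one of height $O(k+1)$ in each of the others.*

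**Proof.** Up to weakening, each rule of the other calculi is simulated by at most two inferences of $\mathrm{LT}^*_\omega$. In particular, (ex-middle) is ($\neg$right) followed by a cut.

Conversely, take a derivation in $\mathrm{LT}^*_\omega$ as in Lemma 2.3. Its inferences are inferences of $\mathrm{LT}_\omega$, since sequents consist of sets. Each leaf is derivable in $\mathrm{LT}_\omega$ by $O(k+1)$ weakenings.

For cut-free $\mathrm{SLT}_\omega$, translate $\Gamma\Rightarrow\Delta$ as $\neg\Delta,\Gamma\Rightarrow{}$, following [2] and [4, Lemma 2.8]. A cut becomes (ex-middle). A logical inference becomes a bounded number of levels of inferences and of steps from $\neg\gamma,\Sigma\Rightarrow{}$ to $\Sigma\Rightarrow\gamma$. One more such step recovers $S_n$. Each such step consists of right weakening and (ex-middle), with an identity on a side branch. These identities have height $O(k+1)$, and a branch enters at most one of them. ∎

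All derivations in Sections 3–5 are in $\mathrm{LT}^*_\omega$, unless another calculus is named.

## 3 Runs and compactness

Let $\Phi$ be the least set that contains $\alpha,\beta$, is closed under subformulas, and contains $\mathrm Xe$ for each of its members $e$ of the form $\mathrm G\gamma$ or $\mathrm F\gamma$. Here $\gamma$ counts as a subformula of $\mathrm X\gamma$. We call these members $e$ *eventualities*.

**Definition 3.1.** A *type* is a set $t\subseteq\Phi$ that respects the Boolean connectives and the equivalences $\mathrm G\gamma\leftrightarrow\gamma\land \mathrm{XG}\gamma$ and $\mathrm F\gamma\leftrightarrow\gamma\lor \mathrm{XF}\gamma$. Let $\hat t$ be the conjunction of the members of $t$ and the negations of the other members of $\Phi$.

We write $t\rightsquigarrow u$ if, for all $\mathrm X\gamma\in\Phi$, we have $\mathrm X\gamma\in t$ iff $\gamma\in u$. A *path* is a sequence of types joined by $\rightsquigarrow$. We write $t\rightsquigarrow^au$ if there is a path from $t$ to $u$ with exactly $a$ steps.

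The set $\pi(t)$ of *pending* eventualities consists of the $\mathrm F\gamma\in t$ and the $\mathrm G\gamma\in\Phi\setminus t$. The type $t$ *fulfils* $\mathrm F\gamma$ if $\gamma\in t$, and it fulfils $\mathrm G\gamma$ if $\gamma\notin t$. It is a *marker* if it contains exactly one of $e$ and $\mathrm Xe$ for some eventuality $e$.

An eventuality fulfilled by $t$ belongs to $\pi(t)$. If $t\rightsquigarrow u$, then $\pi(u)\subseteq\pi(t)$, and the inclusion is strict exactly when $t$ is a marker.

**Definition 3.2.** Consider a countable linear order with least point $0$, in which every point has an immediate successor and every point other than $0$ has an immediate predecessor. A *run* is a map $\rho$ from such an order to types such that

1. $\rho(x)\rightsquigarrow\rho(x+1)$ for all $x$;
2. $e\in\pi(\rho(x))$ iff $\rho(y)$ fulfils $e$ for some $y\ge x$.

The order consists of *blocks*: a copy of $\omega$, whose points are *standard*, followed by copies of $\mathbb Z$. A *counter-run* is a run with $\alpha\in\rho(0)$ and $\beta\notin\rho(x^*)$ for some non-standard $x^*$.

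Every valuation on such an order gives a run, by taking the formulas of $\Phi$ true at each point. Along a run, $\pi$ is weakly decreasing. If a finite path ends in $\rho(0)$, then attaching it in front of $\rho$ gives another run.

**Lemma 3.3.** *The following sequents have bounded height, independently of $i$ and $j$:*

1. *$\Rightarrow\{\mathrm X^i\hat t: t\text{ a type}\}$;*
2. *$\mathrm X^i\hat t,\mathrm X^{i+1}\hat u\Rightarrow{}$, unless $t\rightsquigarrow u$;*
3. *$\mathrm X^i\hat t,\mathrm X^j\hat u\Rightarrow{}$, if $i\le j$ and $u$ fulfils some $e\notin\pi(t)$;*
4. *$\mathrm X^i\hat v,\mathrm X^j\hat v\Rightarrow{}$, if $v$ is a marker and $i\ne j$.*

**Proof.** Distribute $\mathrm X$ over the Boolean connectives, and regard $\mathrm X^ip$, $\mathrm X^i\mathrm G\gamma$ and $\mathrm X^i\mathrm F\gamma$ as atoms. A tautological sequent with boundedly many formulas of bounded depth has bounded height: decompose it and finish with identities.

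For $i\le j$, the sequents
$$\mathrm X^i\mathrm G\gamma\Rightarrow \mathrm X^j\gamma,\qquad \mathrm X^i\mathrm G\gamma\Rightarrow \mathrm X^j\mathrm G\gamma,\qquad \mathrm X^i\gamma,\mathrm X^{i+1}\mathrm G\gamma\Rightarrow \mathrm X^i\mathrm G\gamma$$
and their duals need at most two levels of inferences below identities. Each listed sequent follows from boundedly many of these by propositional reasoning and cuts. For item 4, note that a marker contains either $\gamma$ without $\mathrm{XF}\gamma$, or $\mathrm{XG}\gamma$ without $\gamma$, for some eventuality $\mathrm F\gamma$ or $\mathrm G\gamma$. ∎

By item 1, we can *split on the type at $i$* at a bounded cost in height. This reduces a sequent to the sequents obtained by adding $\mathrm X^i\hat t$ on the left, one for each type $t$.

**Lemma 3.4 (Compactness).** *Let $t,u$ be types and let $U$ be a set of types.*

1. *If no run begins with $t$, then $\hat t\Rightarrow{}$ has a derivation of finite height.*
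2. *Suppose that no run begins with $t$, omits all types in $U$, and has $u$ at a non-standard point. Then there is $\nu$ such that $\vdash_\nu\hat t,\mathrm X^n\hat u\Rightarrow\{\mathrm F\hat v:v\in U\}$ for all $n\ge\nu$.*

**Proof.** Suppose that the conclusion of item 2 fails. For each $\nu$, choose $n_\nu\ge\nu$ for which it fails. Work in a non-principal ultrapower of $\omega$, and represent each element $x$ by a sequence $(x_\nu)$. Call a finite set $Y$ of pairs $(x,t')$ *consistent* if, for every $k$ and almost all $\nu$,
$$\nvdash_k\ \{\mathrm X^{x_\nu}\hat t':(x,t')\in Y\}\Rightarrow\{\mathrm F\hat v:v\in U\}.$$
The set $\{(0,t),((n_\nu),u)\}$ is consistent. By splitting, any point can be added to a consistent set with some type.

Suppose that $Y$ is consistent, $(x,t')\in Y$ and $e\in\pi(t')$. Apply (Fleft) or (Gright) to $\mathrm X^{x_\nu}e$, and split on the type at $x_\nu+j$ in premise $j$. At a bounded cost, this reduces the $\nu$-th sequent to its extensions by $\mathrm X^{x_\nu+j}\hat t''$, where $j\in\omega$ and $t''$ fulfils $e$. We can therefore choose $j_\nu$ and $t''_\nu$ so that the least heights of these extensions still tend to infinity along the ultrafilter. The type $t''_\nu$ is constant almost everywhere. Hence some pair $(y,t'')$, with $y\ge x$ and $t''$ fulfilling $e$, can be added consistently.

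Countably many such extensions give a set of points closed under successors, predecessors and witnesses. Each point receives exactly one type. By Lemma 3.3(2) and (3), this is a run. It omits $U$ by (Fright), and it has $u$ at the non-standard point $(n_\nu)$. This proves item 2. For item 1, use the same construction with $n_\nu=0$, $u=t$ and $U=\emptyset$. ∎

## 4 Frames and lower bounds

The *offset* of an occurrence of a variable is the number of operators $\mathrm X$ above it. Let $\operatorname{off}(\gamma)$ be the set of offsets in $\gamma$. A formula of depth $k$ has at most $2^k$ offsets, and $\operatorname{off}(\mathrm X^j\gamma)=\operatorname{off}(\gamma)+j$.

**Definition 4.1.** Let $D\subseteq\omega$ be finite and nonempty. A *$D$-frame* is a set of worlds with a binary relation $\preceq$, where each world assigns a type to each $s\in D$. Formulas with offsets in $D$ are evaluated as follows.

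- $\mathrm X^ip$ holds at $w$ iff $p$ belongs to the type that $w$ assigns to $i$.
- Boolean connectives are evaluated classically under the prefix $\mathrm X^i$.
- $\mathrm X^i\mathrm G\gamma$ holds at $w$ iff $\mathrm X^i\gamma$ holds at every $w'\succeq w$, and dually for $\mathrm F$.

For $D'\subseteq D$, a *projection* from a $D$-frame to a $D'$-frame is a map $f$ that preserves $\preceq$ and the types on $D'$, and such that every $w''\succeq f(w)$ equals $f(w')$ for some $w'\succeq w$.

By induction, projections preserve the truth values of formulas with offsets in $D'$.

Both lower bounds follow one plan. Let $d$ be the largest offset in $\alpha$ or $\beta$, and put $A_0=[0,d]\cup[n,n+d]$. Take a derivation of $S_n$ of height at most $k$, where $k\ge1$, as in Lemma 2.3. The *support* $A$ of a sequent in it consists of $A_0$ and the offsets of its formulas. Supports grow along branches and have size $2^{O(k)}$.

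We climb the derivation, keeping a world of an $A$-frame that falsifies the current sequent. When $A$ grows, the new world will project to the old one. At a Boolean rule or a cut, some premise is then falsified.

At a temporal rule with principal formula $\mathrm X^i\mathrm G\gamma$ or $\mathrm X^i\mathrm F\gamma$, put $\delta=\mathrm X^i\gamma$ and $D=\operatorname{off}(\delta)$. The current world will project to a world $w^0$ of a $D$-frame. A new world for premise $j$ will give a world $w^j$ of that $D$-frame, such that $\mathrm X^j\delta$ holds at the new world iff $\delta$ holds at $w^j$. It then suffices to check two properties.

- **(I)** At (Gleft) or (Fright) with index $j$, we have $w^0\preceq w^j$.
- **(II)** At (Gright) or (Fleft), for every $w'\succeq w^0$, we can choose $j$ and the new world so that $w^j$ and $w'$ agree on $\delta$.

No initial sequent can be falsified, so completing the climb gives a contradiction.

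We first treat counter-runs without non-standard markers.

**Proposition 4.2.** *If some counter-run has no marker at a non-standard point, then $h(n)=\Omega(\log\log n)$.*

**Proof.** Let $\rho$ and $x^*$ be such a counter-run and its distinguished point.

*States.* For a point $x$, let $\xi^x$ be the infinite path $\rho(x)\rho(x+1)\cdots$. The *type* of an infinite path is its first entry, and $\sigma$ deletes that entry.

Let $T_\infty$ be the set of types that occur at infinitely many standard points. Choose $b\ge1$ such that $\rho(i)\in T_\infty$ for all standard $i\ge b$. On $T_\infty$, the map $\pi$ has a constant value $\pi_1$. Let $\pi_1\supsetneq\dots\supsetneq\pi_m$ list this value and the values at non-standard points.

Let $Q_r$ consist of the $\xi^x$ with $x$ non-standard and $\pi(\rho(x))=\pi_r$. Add to $Q_1$ all infinite paths within $T_\infty$. The map $\pi$ is constant on each non-standard block, and every type in $T_\infty$ has a predecessor in $T_\infty$. Hence
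$$\sigma(Q_r)=Q_r.$$
The *states* are the members of the sets $Q_r$, which have *rank* $r$, and $\xi^0,\dots,\xi^{b-1}$, which have rank 1. The map $\sigma$ preserves rank. For each state $\xi$ we have:

$(*)$ An eventuality is pending in the type of $\xi$ iff it is fulfilled by the type of some $\sigma^j\xi$ with $j<b$, or of some member of a $Q_r$ with $r\ge\operatorname{rk}\xi$.

From right to left, this holds because $\pi$ decreases. From left to right, apply Definition 3.2(2) at the point $i$ if $\xi=\xi^i$ with $i<b$. For any other $\xi$, apply it at a point $\ge b$ with the same value of $\pi$.

*Scales.* Let $r^*=\operatorname{rk}\xi^{x^*}$ and $H=n^{1/(3r^*)}$. Assume that $\log H>2^{Ck}$ for a sufficiently large constant $C$. It is enough to derive a contradiction.

Consider an infinitary inference whose conclusion has support $A$. For $1\le r\le m$, choose an integer $j_r\in[H^{3r},2H^{3r}]$ such that
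$$|s+j_r-x|>H^2\qquad\text{for all }s,x\in A.$$
This is possible because at most $|A|^2(2H^2+1)$ integers are excluded. Keep only the premises with indices $0,\dots,b-1,j_1,\dots,j_m$.

The pruned tree has $2^{O(k)}$ nodes. Let $A^*$ be the union of its supports, and let $Z$ be the set of distances between members of $A^*$. Then $A^*\subseteq Z$ and $|Z|=2^{O(k)}$. By the pigeonhole principle, for $0\le r<m$ there is
$$M_r\in[H^{3r+1},H^{3r+2}]\quad\text{with}\quad Z\cap(M_r/2,M_r]=\emptyset.$$
Put $M_m=\infty$. Call two numbers *close* if their distance is at most $M_0$. Let $\operatorname{rk}x$ be the least $r\ge1$ with $x\le M_r$. The choice of the $M_r$ has the following consequences.

- Closeness is an equivalence relation on $A^*$, and rank is constant on its classes.
- $\operatorname{rk}(x+y)=\max(\operatorname{rk}x,\operatorname{rk}y)$ for $x,y\in Z$.
- Each $j_r$ has rank $r$, and $n,\dots,n+d$ have rank $r^*$.

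*Frames.* For $D\subseteq A^*$, the worlds of $W(D)$ are the maps $\lambda$ from $D$ to states such that $\lambda(s')=\sigma^{s'-s}\lambda(s)$ for close $s\le s'$. The type assigned to $s$ is that of $\lambda(s)$. Put $\lambda\preceq\lambda'$ if one of the following holds:

- (a) $\lambda'=\sigma^j\circ\lambda$ for some $j<b$;
- (b) for some $r$, we have $\lambda'(s)\in Q_{\max(r,\operatorname{rk}\lambda(s))}$ for all $s\in D$.

Restriction to a subset of $D$ is a projection. A successor of kind (a) lifts directly. A successor of kind (b) is extended class by class, using $\sigma(Q_r)=Q_r$. Moreover, translation identifies $W(D+j)$ with $W(D)$.

Call $\lambda\in W(A)$ *proper* if $\lambda(0)=\xi^0$ and $\lambda(x)\in Q_{\operatorname{rk}x}$ for all $x\in A$ with $x\ge b$. Then $\operatorname{rk}\lambda(x)=\operatorname{rk}x$ for all $x\in A$. A proper world extends, class by class, to a proper world on any larger subset of $A^*$.

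*The climb.* Start with the proper world given by $\lambda(s)=\xi^s$ and $\lambda(n+s)=\xi^{x^*+s}$ for $s\le d$. Let $D$ be $[0,d]$ or $[n,n+d]$. In $W(D)$, the states that the successors of a world $\lambda$ assign to $s$ are exactly those listed in $(*)$ for $\lambda(s)$. By induction on $\varphi\in\Phi$, whenever $s\in D$ and $\operatorname{off}(\mathrm X^s\varphi)\subseteq D$, the formula $\mathrm X^s\varphi$ holds iff $\varphi$ belongs to the type at $s$. Thus $S_n$ is falsified.

We climb the pruned tree through proper worlds, with $w^j(s)=\lambda(s+j)$ for $s\in D$.

For (I), clause (a) applies if $j<b$. If $j\ge b$, then $j\in Z$, and clause (b) applies with $r=\operatorname{rk}j$.

For (II), a successor of kind (a) is $w^j$ for some $j<b$, under any proper extension. For a successor $w'$ of kind (b), take $j=j_r$. No member of $D+j_r$ is close to $A$, so we may put $\lambda(s+j_r)=w'(s)$. This extension is proper, and $w^j=w'$. ∎

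For arbitrary runs, we first need a finite presentation.

**Lemma 4.3.** *Let $\rho$ be a run and $x^*$ one of its points. There are $P\ge1$ and nonempty finite sets of paths $C_0,\dots,C_{2m+1}$, with each $C_{2i}=\{g_i\}$ a singleton, such that the following hold.*

1. *The path $g_0$ is indexed by $\omega$ and the others by $\mathbb Z$. Each is $P$-periodic on $z\ge P$ and on $z\le-P$.*
2. *$g_0(0)=\rho(0)$. If $x^*$ is standard, then $g_0(x^*)=\rho(x^*)$. Otherwise $g_{i^*}(0)=\rho(x^*)$ for some $i^*\ge1$.*
3. *For $g\in C_r$, call $(r,g,z)$ a state with region $r$, coordinate $z$ and type $g(z)$. Put $(r,g,z)\le(r',g',z')$ if $r<r'$, or $r=r'$ is odd, or $r=r'$ and $z\le z'$. Then an eventuality is pending at a state $\eta$ iff it is fulfilled at some state $\eta'\ge\eta$.*

**Proof.** In each block, keep a finite interval that contains all types of the block, and contains $0$ and $x^*$ if they lie there. Take it so long that, from each endpoint outwards, only types recurring in that direction occur. Replace each infinite tail by repetitions of a closed path through all its recurring types. Each new point has the same type, and the same set of types at or after it, as some old point. So we still have a run.

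Call a block *special* if it is standard, contains $x^*$, or has non-constant $\pi$. There are finitely many special blocks. The other blocks form finitely many maximal intervals on which $\pi$ is constant. Replace each such interval by a finite set of its blocks that exhibits all its types.

We obtain a finite sequence of special blocks and sets. Item 3 holds for it, with sets treated as odd regions. Indeed, the type of each witness is still represented at the same or a later place. Conversely, $\pi$ is constant on each set and decreases along the sequence.

It remains to make blocks and sets alternate. Between two adjacent sets, insert a member of the later set as a special block. It has the same $\pi$ as that set. After a special block that is not followed by a set, insert the singleton set containing the two-sided periodic extension of its right tail. The new states have the same types ahead of them as the points of that tail. Both insertions preserve item 3. Finally, let $P$ be a sufficiently large common period. ∎

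Fix such a presentation, and now let $\sigma$ add 1 to the coordinate of a state. To make $\sigma$ invertible, extend $g_0$ by a constant on the negative integers. Also let $C_{-1}$ consist of one constant sequence. The resulting dummy states lie below all the others.

Fix integers $0=\mu_0<\dots<\mu_m$. A pair $(M,N)$ with $M\ge1$ and $N>2M$ *separates* a finite set $B\subseteq\mathbb Z$ if every distance in $B$ is at most $M$ or at least $N$. Numbers at distance at most $M$ are now called *close*. This is an equivalence relation on $B$.

**Definition 4.4.** Let $(M,N)$ separate $B$, and let $B$ contain the $\mu_i$, no two of them close. A *colouring* of $B$ is a map $\kappa$ from $B$ to states such that:

1. $\kappa(y)=\sigma^{y-x}\kappa(x)$ for close $x,y$;
2. $\kappa(\mu_i)=(2i,g_i,0)$;
3. if $x$ is close to none of $\mu_0,\dots,\mu_m$ and exceeds exactly $l$ of them, then $\kappa(x)$ has region $2l-1$;
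4. all coordinates have absolute value at most $M$.

**Lemma 4.5.** *Let $\kappa$ colour $B$ with respect to $(M,N)$. Let $B'\supseteq B$ be finite, put $J=|B'|^2+1$, and suppose that $\log(N/M)\ge3J$. Then $\kappa$ extends to a colouring of $B'$ with respect to a pair $(M',N')$ satisfying*
$$M\le M',\qquad N'\le N,\qquad \log(N'/M')\ge\log(N/M)/J-1.$$

**Proof.** Divide $[M,N]$ into $J$ intervals of equal ratio. The interior $(M'',N')$ of one of them contains no distance in $B'$. Put $M'=2M''$. Closeness on $B$ is unchanged.

On a class that meets $B$, extend $\kappa$ by $\sigma$. On any other class, give the least element a state of the required region with coordinate $0$, and extend by $\sigma$. All coordinates are at most $M+M''\le M'$ in absolute value. ∎

For a support $A$, put
$$B(A)=\{\mu_i-s+s' : i\le m,\ s,s'\in A\},$$
and let $\kappa$ colour $B(A)$. We define a frame $V(D)$ for each nonempty $D\subseteq A$.

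The set $E(D)=\{\mu_i-s:i\le m,\ s\in D\}$ is contained in $B(A)$. Let $E_1<E_2<\cdots$ be its closeness classes. The *positions* are linearly ordered. They consist of a copy $\{a\}\times\mathbb Z$ of the integers for each class $E_a$, and one *gap* before the first copy, between consecutive copies, and after the last. The worlds are as follows.

- At position $(a,y)$ there is exactly one world. It assigns to $s$ the state $\sigma^{y-c}\kappa(c+s)$, where $c\in E_a$. This does not depend on $c$.
- At a gap there is one world for each map $\lambda$ from $D$ to states that meets two conditions. First, $\lambda(s')=\sigma^{s'-s}\lambda(s)$ for close $s,s'$. Second, $\lambda(s)$ has region $2l-1$, where $l$ is the number of $i$ for which the class of $\mu_i-s$ precedes the gap.

Put $w\preceq w'$ if the position of $w$ is at most that of $w'$.

Suppose that $E(D)\cup\{j\}$ is separated. The *position of $j$* is $(a,j)$ if $j$ is close to $E_a$, and otherwise it is the gap in which $j$ lies. Since $0\in E(A)$, there is a unique world $w_A$ of $V(A)$ at the position of $0$. It assigns $\kappa(s)$ to $s$.

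**Lemma 4.6.**

1. *For $D'\subseteq D$, restriction gives a projection $V(D)\to V(D')$.*
2. *Let $j\ge0$ and $D,D+j\subseteq A$. Then $s\mapsto\kappa(s+j)$ defines a world $w^j$ of $V(D)$ at the position of $j$. If $\operatorname{off}(\delta)\subseteq D$, then $\mathrm X^j\delta$ holds at $w_A$ iff $\delta$ holds at $w^j$.*

**Proof.** For item 1, send $(a,y)$ to the corresponding position for $D'$ if $E_a$ meets $E(D')$. Send every other position to the gap for $D'$ in which it lies. This map is monotone.

Restriction sends worlds to worlds. The only case that is not immediate is that of $(a,y)$ sent to a gap. There, for $c\in E_a$ and $s\in D'$, the number $c+s$ is close to no $\mu_i$. So Definition 4.4(3) gives the required region.

To lift a successor, take the greatest position above its position in the fibre of this map. If the successor is not at a gap, the fibre has a single position, whose world is the required lift. Otherwise the greatest position of the fibre is a gap, and we extend the assignment class by class.

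For item 2, we have $E(D+j)=E(D)-j$ and $(c-j)+(s+j)=c+s$. Hence translation, with $(a,y)\mapsto(a,y+j)$, is an isomorphism from $V(D+j)$ to $V(D)$. Apply it to the projection of $w_A$. ∎

**Proposition 4.7.** *Let $\rho$ be a run with $\alpha\in\rho(0)$ and $\beta\notin\rho(x^*)$.*

1. *If $x^*$ is non-standard, then $h(n)=\Omega(\sqrt{\log\log n})$.*
2. *If $x^*$ is the standard point $n$, then $h(n)=\infty$.*

**Proof.** Take the presentation of Lemma 4.3.

*The start.* In case 1, put $\mu_i=\lfloor in/i^*\rfloor$, so that $\mu_{i^*}=n$. Every member of $B(A_0)$ is within a bounded distance of a multiple of $n/i^*$. So $B(A_0)$ is separated by a pair with $d\le M=O(1)$ and $N=\Omega(n)$. In case 2, put $\mu_i=iH$, $M=2(n+d)+1$ and $N=H/2$, where $H$ is as large as we wish. In both cases, colour $B(A_0)$ class by class.

Let $D$ be $[0,d]$ or $[n,n+d]$. Then $E(D)$ has one class for each $\mu_i$. For each $s\in D$, taking the state at $s$ is an isomorphism of preorders from $V(D)$ onto the states. No dummy state occurs at or above the projection of $w_{A_0}$. At those worlds, Lemma 4.3(3) and induction on $\varphi\in\Phi$ show that $\mathrm X^s\varphi$ holds iff $\varphi$ belongs to the type at $s$, whenever $\operatorname{off}(\mathrm X^s\varphi)\subseteq D$. Thus $w_{A_0}$ falsifies $S_n$.

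*The climb.* When the support grows from $A$ to $A'$, extend the colouring to $B(A')$ by Lemma 4.5. This leaves $V(A)$ unchanged, and $w_{A'}$ projects to $w_A$. Property (I) holds because the position of $0$ is at most that of $j$.

For (II), let $w'\succeq w^0$, and let $d'=O(k)$ be the depth of $\delta$. There are two cases.

*The world $w'$ is at a position $(a,y)$.* Fix $c\in E_a$. As functions of $y$, the assigned types are $P$-periodic for $y\ge c+M+P$ and for $y\le c-M-P$.

If the truth value of $\mathrm X^i\gamma$ is $P$-periodic on a right tail, then those of $\mathrm X^i\mathrm G\gamma$ and $\mathrm X^i\mathrm F\gamma$ are constant on that tail. The same holds for a left tail after it is shortened by $P$. By induction, the truth value of $\delta$ is $P$-periodic for $y\ge c+M+P$ and for $y\le c-M-(d'+1)P$.

Moving $y$ within its tail by multiples of $P$, we may therefore assume that
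$$|y-c|\le M_1:=M+(d'+2)P.$$
We still have $y\ge0$. Indeed, either $w^0$ is at $(a,0)$, in which case $y$ was non-negative and the right tail consists of positive numbers, or $c\ge N>M_1$. Take $j=y$, replace $M$ by $M_1$, and apply Lemma 4.5. Now $j$ is close to $c$, so $w^j$ is the world at $(a,y)$.

*The world $w'$ is at a gap.* Worlds at the same gap have the same successors. If they also assign the same types, they satisfy the same formulas. Shifting the states on each class of $D$ by a multiple of $P$, we may thus assume that all coordinates of $w'$ are at most $M+2P$ in absolute value.

The gap is not before the position of $0$, so it spans an interval of non-negative numbers of length at least $N$. By counting, this interval contains an integer $j$ at distance at least
$$N_1=N/(4|B(A)||D|+4)$$
from all numbers $x-s$ with $x\in B(A)$ and $s\in D$. These numbers include $E(D)$. Give $s+j$ the state that $w'$ assigns to $s$, for each $s\in D$. This colours $B(A)\cup(D+j)$ with respect to $(M+2P,N_1)$. After applying Lemma 4.5, we have $w^j=w'$.

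*The count.* All sets involved have size $2^{O(k)}$. Put $R=\log(N/M)$. A step first decreases $R$ by $O(k)$ and then applies Lemma 4.5. Hence, for some constant $C$, the step is possible whenever $R\ge2^{Ck}$, and it leaves a value at least $R/2^{Ck}$. The climb is therefore completed if initially $R\ge2^{Ck^2}$.

In case 1, the initial value is $\log n-O(1)$, so $k=\Omega(\sqrt{\log\log n})$. In case 2, the initial value is arbitrarily large, so no finite $k$ is possible. ∎

## 5 Upper bounds and trichotomy

For $a\ge1$, put
$$L_a=\mathrm G\bigwedge\{\neg(\hat t\land \mathrm X^a\hat u):\ t\not\rightsquigarrow^au\},$$
where an empty conjunction is $p\to p$. These formulas have bounded depth.

**Lemma 5.1.** *The following sequents have bounded height:*
$$\Rightarrow L_1,\qquad L_a,L_b\Rightarrow L_{a+b},\qquad L_a,\hat t,\mathrm X^a\hat u\Rightarrow\quad(\text{if }t\not\rightsquigarrow^au).$$
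*Moreover, for large $n$ and $1\le a\le n$, the sequent $\Rightarrow L_a$ has height $O(\log\log n)$.*

**Proof.** The first sequent follows by (Gright) and Lemma 3.3(2), and the third by (Gleft) and propositional reasoning. For the second, apply (Gright). In premise $j$, instantiate $L_a$ at $j$ and $L_b$ at $j+a$, and split on the type at $j+a$. What remains is tautological.

For any integer $\ell\ge\log n$, the binary expansion of $a$ gives a sequence $1=a_0,\dots,a_\ell=a$ with $a_{r+1}\in\{a_r,2a_r,2a_r+1\}$. Each *link* $L_{a_r}\Rightarrow L_{a_{r+1}}$ has bounded height. Take $\ell=\lceil\log n\rceil$ and join the links by a balanced tree of cuts. ∎

Joining $2^k$ links in this way adds $k$ to their height. In the presence of a marker, this cost can be moved to side branches.

**Lemma 5.2 (Many cuts at once).** *There is a constant $c$ with the following property. Let $v$ be a marker, $k\ge1$, $K=2^k$ and $\mu\ge K$. Let $\theta_0,\dots,\theta_K$ be among the formulas $L_a$. If*
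$$\vdash_h\ \mathrm X^\mu\hat v,\mathrm X^K\theta_l\Rightarrow \mathrm X^K\theta_{l+1}\qquad\text{for all }l<K,$$
*then $\mathrm X^\mu\hat v,\mathrm X^K\theta_0\Rightarrow \mathrm X^K\theta_K$ has height at most $\max(h,ck)+5$.*

**Proof.** For $l<K$, put
$$\psi_l=\theta_l\land\neg\theta_{l+1},\qquad \delta_l=\mathrm X^{\mu-l}\hat v\land \mathrm X^{K-l}\psi_l.$$
Let $\delta$ be a balanced disjunction of the $\delta_l$. We cut on $\mathrm F\delta$.

Consider the premise with $\mathrm F\delta$ on the right. Binary search, by $k$ levels of cuts on the formulas $\mathrm X^K\theta_l$, leads to sequents with some $\mathrm X^K\theta_l$ on the left and $\mathrm X^K\theta_{l+1}$ on the right. Apply (Fright) with index $l$, and then ($\lor$right) $k$ times, to obtain $\mathrm X^l\delta_l$ on the right. The components of this formula are $\mathrm X^\mu\hat v$ and $\mathrm X^K\psi_l$, so the sequent now has bounded height. This premise therefore has height $O(k)$.

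In the other premise, apply (Fleft), which puts $\mathrm X^j\delta$ on the left for each $j$. For $l\ne j$, the sequent
$$\mathrm X^\mu\hat v,\mathrm X^j\delta_l\Rightarrow$$
has bounded height by Lemma 3.3(4), since $\mu+j-l\ne\mu$. If $j\ge K$, then $k$ levels of ($\lor$left) finish the derivation. If $j<K$, they derive
$$\mathrm X^\mu\hat v,\mathrm X^j\delta\Rightarrow \mathrm X^K\psi_j$$
with height $O(k)$. Cut this against $\mathrm X^\mu\hat v,\mathrm X^K\psi_j\Rightarrow{}$, which has height at most $h+2$ by hypothesis. Together with (Fleft) and the cut on $\mathrm F\delta$, this gives the stated bound. ∎

**Lemma 5.3.** *Let $n$ be large, $k=\lceil\sqrt{\log\log n}\,\rceil$ and $K=2^k$. If $v$ is a marker, $\mu\ge K$ and $1\le a\le n$, then $\mathrm X^\mu\hat v\Rightarrow \mathrm X^KL_a$ has height $O(k)$, independently of $\mu$ and $a$.*

**Proof.** Take the chain from the proof of Lemma 5.1 with $\ell=K^k\ge\log n$, and prefix its links by $\mathrm X^K$. Join them in groups of $K$ by Lemma 5.2, and repeat. After $i$ rounds the height is $O(k)+5i$. After $k$ rounds the whole chain is joined. Finally, cut with $\Rightarrow \mathrm X^KL_1$. ∎

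**Theorem 5.4 (Trichotomy).** *Let $\alpha,\beta$ be formulas. Measure heights in $\mathrm{LT}_\omega$ with cut, in $\mathrm{SLT}_\omega$ with cut, or in cut-free $\mathrm{SLT}_\omega$. As $n\to\infty$ through the numbers for which $\alpha\Rightarrow \mathrm X^n\beta$ has a derivation of finite height, the least such height is*

1. *$O(1)$, if there is no counter-run;*
2. *$\Theta(\sqrt{\log\log n})$, if there are counter-runs and each has a marker at a non-standard point;*
3. *$\Theta(\log\log n)$, if some counter-run has no marker at a non-standard point.*

*In case 1, the height is finite for all sufficiently large $n$. The case can be computed from $\alpha$ and $\beta$. Each case occurs for a pair for which all the heights are finite.*

**Proof.** By Proposition 2.4, it suffices to consider $h(n)$. The lower bounds are Propositions 4.7(1) and 4.2.

For the upper bounds, split on the types $t$ at $0$ and $u$ at $n$. A branch with $\alpha\notin t$ or $\beta\in u$ has bounded height. So does a branch in which no run begins with $u$, by Lemma 3.4(1). It remains to derive
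$$\hat t,\mathrm X^n\hat u\Rightarrow\tag{$\dagger$}$$
when $\alpha\in t$, $\beta\notin u$, and some run begins with $u$.

In case 1, Lemma 3.4(2) with $U=\emptyset$ bounds the height of $(\dagger)$ for all large $n$.

In the other cases, assume that $h(n)<\infty$. Then $t\not\rightsquigarrow^nu$. Otherwise, attaching the path to a run that begins with $u$ would contradict Proposition 4.7(2). By Lemma 5.1, a cut on $L_n$ derives $(\dagger)$ with height $O(\log\log n)$. This settles case 3.

In case 2, take $k$ and $K$ as in Lemma 5.3. For large $n$, we have $K\le n/2$. Split on the type $t'$ at $K$. If $t\not\rightsquigarrow^Kt'$, a cut on $L_K$ finishes the branch with height $O(k)$. Otherwise $t'\not\rightsquigarrow^{n-K}u$.

In the latter situation, no run begins with $t'$, omits all markers, and has $u$ at a non-standard point. Indeed, attaching the path from $t$ to such a run would put us in case 3. By Lemma 3.4(2), prefixed by $\mathrm X^K$, the sequent
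$$\mathrm X^K\hat t',\mathrm X^n\hat u\Rightarrow\{\mathrm X^K\mathrm F\hat v: v\text{ a marker}\}$$
has bounded height for large $n$. Cut on each formula of its succedent and apply (Fleft). This leaves the sequents
$$\mathrm X^\mu\hat v,\mathrm X^K\hat t',\mathrm X^n\hat u\Rightarrow\qquad(\mu\ge K).$$
By Lemmas 5.3 and 5.1, a cut on $\mathrm X^KL_{n-K}$ derives each of them with height $O(k)$, independently of $\mu$. This settles case 2.

The existence of a counter-run, with or without the restriction on markers, is expressible in monadic second-order logic over linear orders. The standard points are defined as the least set containing $0$ and closed under successor. Rabin [15] proved that the monadic second-order theory of the class of countable linear orders is decidable. Hence the case can be computed.

Finally, consider the three examples of Section 1. All their instances have finite height, by finitely many applications of (Gleft) and Boolean rules. The first example has no counter-run. For the other two, take the order $\omega+\mathbb Z$. Let $p$ hold exactly at the standard points, and let $q$ hold at exactly one non-standard point. This gives a counter-run for each.

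In the second example, every type omitting $p\lor(\mathrm Fq\to \mathrm{XF}q)$ is a marker, so case 2 applies. In the third, the only eventuality is $\mathrm G(p\to \mathrm Xp)$. It holds everywhere in this run, so case 3 applies. ∎

**Theorem 5.5 (A sharp Kreisel property).** *In any of the calculi of Theorem 5.4, suppose that every $\alpha\Rightarrow \mathrm X^n\beta$ has a derivation of finite height. If the least heights are $o(\sqrt{\log\log n})$ along some infinite set of $n$, then $\alpha\Rightarrow \mathrm G\beta$ has a derivation of finite height. The statement is false with $O$ in place of $o$.*

**Proof.** The hypothesis excludes cases 2 and 3. So the heights are bounded, and (Gright) gives a derivation of finite height.

For the last claim, take the second example of Section 1. A derivation of $\alpha\Rightarrow \mathrm G\beta$ of finite height would bound the heights of all $S_n$, by translation into $\mathrm{LT}^*_\omega$ and a cut with $\mathrm G\beta\Rightarrow \mathrm X^n\beta$. This contradicts Theorem 5.4. ∎

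**Remark 5.6.** The trichotomy fails for cut-free $\mathrm{LT}_\omega$. A cut-free derivation of $p\land \mathrm G(p\to \mathrm Xp)\Rightarrow \mathrm X^np$ is at most binary branching, and it must use (Gleft) with every index $j<n$. To see this, suppose that $j$ is missing. Declare $\mathrm G(p\to \mathrm Xp)$ true, and declare $\mathrm X^ip$ true iff $i\le j$. Then every inference is sound and the end-sequent is false. So the height is at least $\log n$, while cut-free $\mathrm{SLT}_\omega$ needs only $\Theta(\log\log n)$.

## 6 Concluding remarks

We have classified the growth of the finite heights of the premises of (Gright) in $\mathrm{LT}_\omega$ and $\mathrm{SLT}_\omega$. The two unbounded rates reflect how much the index of a premise can reveal. If some counter-run has no non-standard marker, a bounded number of premises at each inference suffices for the lower bound. With a marker, a single inference can select one of $2^k$ alternatives, at a cost of $O(k)$ on side branches.

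Our lower bounds use atomic initial sequents, through Lemma 2.3. They therefore do not cover the natural deduction system $\mathrm{NLT}_\omega$ of [4], in which any formula can be assumed. We leave open the possible rates for that system, for cut-free $\mathrm{LT}_\omega$, and for calculi with the until operator.
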